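\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\mb{\mathbf}
\def\mc{\mathcal}
\def\Err{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Threshold for Leader Selection in Markov-switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how well leaders can be chosen in polynomial time when $m$ agents track a reference under independent noise of equal intensity, while their undirected interaction graph switches among $n$ topologies according to a Markov chain. For each fixed $n$ there is a sharp threshold, equal to the approximation threshold $\alpha_n$ of set cover with sets of size at most $n$. For $\alpha>\alpha_n$, one can find $\alpha k$ leaders whose steady-state error is within a constant factor of that of the best $k$ leaders, whatever the graphs, the switching rates and the leader gain. For $1\le\alpha<\alpha_n$, the factor must grow as a power of $m$. On unweighted connected graphs the best exponent is $1/2$ for unit gain and $1$ for infinite gain, where it is attained by choosing the leaders at random. The hard range is empty for two topologies and, unless $\mathrm P=\mathrm{NP}$, nonempty for three or more. The proofs rest on a comparison of the switching dynamics with one static resistor network. We also show that, with two topologies and infinite gain, the most certain agent can be a worse leader than the best agent by a factor of order $m$.
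\end{abstract}

\section{Introduction}\label{sec:intro}

A group can follow an external signal even if only a few of its members observe it. The accuracy of the group then depends on which members these are. When the interactions change over time, the choice is more delicate, because an agent that looks peripheral at every instant may, over time, inform parts of the network that rarely communicate with each other.

In this paper, we study this choice for noisy leader-follower tracking on a Markov switching graph (MSG). Cen, Srivastava and Leonard~\cite{CSL} expressed the steady-state error of this system through a linear equation in $nm^2$ unknowns, where $m$ is the number of agents and $n$ the number of topologies. They observed numerically that node certainty need not identify the best leader. They left open the structure of their equation and the design of efficient algorithms for leader selection.

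For a static graph, the tracking error is a sum of effective resistances, and leader selection has been approached through greedy methods, convex relaxation and centrality~\cite{PB,LFJ,CBP,FL,MP,LPSYZ}. The best single leader is the most information-central agent~\cite{FL}, which is also the most certain one~\cite{PYSL}. Clark, Bushnell and Poovendran~\cite{CBP} treat link failures and switching through the errors of the individual frozen graphs. Their guarantees come from supermodularity and involve the error of the worst single leader, either as an additive term or in a logarithmic factor on the number of leaders. Resistance bounds for consensus on independently resampled graphs appear in~\cite{VFP}. None of these results bounds the ratio to the optimal error on an MSG with arbitrary rates.

The closest complexity results concern clustering in several metrics at once. There, two metrics admit constant-factor approximations and three do not~\cite{BGKS,CCS}. Our lower bound follows the same covering idea, which has also been used for actuator placement~\cite{Ol}. The algorithms of~\cite{BGKS,CCS} do not apply here, for two reasons. The switching couples the topologies, so the error is not a sum of static costs. Moreover, an agent is informed by all leaders in parallel, and not only by the nearest one.

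We make four contributions, all for undirected graphs and independent noise of equal intensity. First, we show that the error is comparable to a sum of resistances in a static layered network, up to factors that depend only on $n$ (Proposition~\ref{prop:cost}). Second, we turn any $\alpha$-approximation for set cover with sets of size $n$ into a choice of $\alpha(1+\delta)k$ leaders whose error is within a factor, depending only on $n$ and $\delta$, of that of the best $k$ leaders (Theorem~\ref{thm:above}). Third, we prove the converse and find the exact price of staying below this threshold (Theorem~\ref{thm:below}). Suppose that the graphs are unweighted and connected, the leader gain is at most $m^a$, and the commute time of the chain is at most $2m^b$. With $\alpha k$ leaders, where $\alpha>1$ is below the threshold, the best factor achievable in polynomial time has exponent
\begin{equation}\label{eq:beta}
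\beta=\min\Big\{a+b,\ \frac{1+a}{2},\ 1\Big\}
\end{equation}
in $m$. Fourth, for two topologies and infinite gain, we show that choosing the most certain agent can cost a factor of order $m$, and that no choice costs more on unweighted connected graphs (Proposition~\ref{prop:certainty}).

The remainder is arranged as follows. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:perf} constructs the layered network. Sections~\ref{sec:above} and~\ref{sec:below} treat the two sides of the threshold. Section~\ref{sec:two} specializes to two topologies, and Section~\ref{sec:conclusion} lists open questions. A standard estimate for nonreversible chains is proved in~\ref{ap:sector}.

\subsection{Notation}

Vectors are in bold, $\mb e_u$ is a standard basis vector, $\mb 1$ is the all-ones vector and $\mathbb I$ is the identity matrix. The positive semidefinite order is written $\succeq$, and $t_+=\max\{t,0\}$. For a set $Z$ we abbreviate $Z\setminus\{z\}$ to $Z-z$. Subscripts in $O_n(\cdot)$ list the parameters on which the constant depends. Algorithms are deterministic unless stated otherwise, and their inputs are rational.

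\section{Leader selection under Markov switching graphs}\label{sec:problem}

\subsection{Problem Statement}

The agents form a set $\mc V$ of size $m\ge2$. The topologies $G_i$, $i\in S=\{1,\dots,n\}$, have Laplacians $L_i$, and $\sigma(t)\in S$ is the topology in force at time $t$. A nonempty leader set $\mc K\subseteq\mc V$ with gain $\kappa>0$ gives the tracking error dynamics
\begin{equation}\label{eq:dyn}
d\mb x(t)=-M_{\sigma(t)}\mb x(t)\,dt+d\mb W(t),\qquad M_i=L_i+\kappa\sum_{v\in\mc K}\mb e_v\mb e_v^\top,
\end{equation}
where $\mb W$ is a standard Wiener process independent of $\sigma$. We also allow the limit $\kappa=\infty$. The leaders are then held at zero, and $M_i$ is the principal submatrix of $L_i$ indexed by the followers.

The \emph{system error} is $\Err(\mc K)=\lim_{t\to\infty}\mathbb E\|\mb x(t)\|^2$. For $\kappa=\infty$, its inverse is the joint robustness centrality of~\cite{CSL}. Given $1\le k<m$, let $\mc K^*$ be a set of $k$ leaders with the least error. An \emph{$(\alpha,\rho)$-algorithm} runs in polynomial time and returns $\mc K$ with
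\[
|\mc K|\le\alpha k\qquad\text{and}\qquad\Err(\mc K)\le\rho\,\Err(\mc K^*).
\]

\subsection{Markov Switching Graph}

The process $\sigma$ is a continuous-time Markov chain with generator $\Gamma$ and transition rates $q_{ij}$. The first assumption below holds throughout. The second, which is made in~\cite{CSL}, is used only where stated.

\begin{assumption}\label{as:basic}
The chain is irreducible. The graphs are undirected with nonnegative weights, and their union is connected.
\end{assumption}

\begin{assumption}\label{as:connected}
Each $G_i$ is unweighted and connected.
\end{assumption}

Let $\boldsymbol\pi$ be the stationary distribution, and put $c_{ij}=(\pi_iq_{ij}+\pi_jq_{ji})/2$. Let $\tau$ be the largest effective resistance between two states in the network on $S$ with conductances $c_{ij}$. For a reversible chain, $\tau$ is the largest commute time. Set $\chi=1$ if the chain is reversible and $\chi=n^2$ otherwise.

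\subsection{Set cover and electrical networks}

In \emph{$n$-set cover} one must cover a finite set by as few members as possible of a given family of sets, each of size at most $n$. Let $\alpha_n$ be the infimum of the approximation ratios achievable for it in polynomial time. For $n\le2$ the problem is solved exactly by maximum matching, so $\alpha_1=\alpha_2=1$. In general $\alpha_n\le\sum_{j\le n}1/j-1/2$ for $n\ge2$~\cite{DF}. If $\mathrm P\ne\mathrm{NP}$, then $\alpha_n>1$ for $n\ge3$, because vertex cover in cubic graphs is APX-hard~\cite{AK}, and $\alpha_n\ge\ln n-O(\ln\ln n)$~\cite{Tr}.

In a finite connected resistor network, $R(x,Y)$ denotes the effective resistance from a node $x$ to a grounded set $Y$, and $\mc D(\psi)$ denotes the Dirichlet energy of a potential $\psi$. We distinguish $R(x,Y)$ from the distance to the nearest point,
\[
d(x,Y)=\min_{y\in Y}R(x,y)\ \ge\ R(x,Y).
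\]
The closed ball of resistance radius $r$ is $B(x,r)$. Besides the Dirichlet, Thomson and Rayleigh principles, we use three classical facts~\cite{LP}.
\begin{enumerate}
\item[(R1)] $R$ is a metric, and $R(x,Y)\le R(x,y)+R(y,Y)$.
\item[(R2)] Eliminating all nodes outside a set $Z$ gives a network on $Z$, with conductances $c^Z_{xz}\ge0$, that has the same resistances. If a unit current enters at $x\in Z$ and $Z-x$ is grounded, the current leaving at $z$ is $c^Z_{xz}R(x,Z-x)$.
\item[(R3)] (Foster's theorem.) $\sum_{\{x,z\}\subseteq Z}c^Z_{xz}R(x,z)=|Z|-1$.
\end{enumerate}

\section{Performance under Markov switching graphs as a resistance}\label{sec:perf}

We begin with arbitrary symmetric matrices $M_i\succeq0$ whose sum is positive definite. For $\psi=(\psi_1,\dots,\psi_n)$, with vector components, define the positive definite matrix $\Lambda$ and the matrix $H$ by
\[
\psi^\top\Lambda\psi=\sum_i\pi_i\psi_i^\top M_i\psi_i+\sum_{i<j}c_{ij}\|\psi_i-\psi_j\|^2,\qquad
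H=\sum_{i,j}\pi_i\pi_j(\Lambda^{-1})_{ij},
\]
where $(\Lambda^{-1})_{ij}$ is a block. Equivalently,
\begin{equation}\label{eq:var}
\mb z^\top H\mb z=\max_\psi\Big\{2\sum_i\pi_i\mb z^\top\psi_i-\psi^\top\Lambda\psi\Big\}.
\end{equation}

\begin{lemma}\label{lem:cov}
The system $d\mb x=-M_{\sigma(t)}\mb x\,dt+d\mb W$ has a steady-state covariance $\Sigma$, and
\[
\frac{\tr H}{2\chi}\le\tr\Sigma\le\tr H.
\]
If the chain is reversible, then also $\Sigma\succeq H/2$.
\end{lemma}

\begin{proof}
Equip $n$-tuples of matrices with the inner product $\langle X,Y\rangle=\sum_i\pi_i\tr(X_i^\top Y_i)$, and let $\mb I=(\mathbb I,\dots,\mathbb I)$. Put $\Gamma^*_{ij}=\pi_j\Gamma_{ji}/\pi_i$ and $\Gamma^s=(\Gamma+\Gamma^*)/2$, and define
\[
(\mc TX)_i=M_iX_i+X_iM_i-\sum_j\Gamma^*_{ij}X_j,\qquad(\mc NX)_i=M_iX_i-\sum_j\Gamma^s_{ij}X_j.
\]
The operator $\mc N$ is self-adjoint, and its quadratic form on each column is $\Lambda$. Hence $\langle\mb I,\mc N^{-1}\mb I\rangle=\tr H$. Moreover,
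\begin{equation}\label{eq:coercive}
\langle X,\mc TX\rangle=\langle X,\mc NX\rangle+\sum_i\pi_i\tr(X_iM_iX_i^\top)\ge\langle X,\mc NX\rangle,
\end{equation}
so the spectrum of $\mc T$ lies in the open right half-plane.

Let $\pi_iX_i(t)$ be the contribution of the event $\sigma(t)=i$ to the second moment of $\mb x(t)$. The moment equations~\cite[Proposition~1]{CSL} read $\dot X=-\mc TX+\mb I+o(1)$. Therefore $X(t)$ converges to $X=\mc T^{-1}\mb I$, and $\tr\Sigma=\langle\mb I,X\rangle=\langle X,\mc TX\rangle$. The Cauchy--Schwarz inequality and~\eqref{eq:coercive} give
\[
(\tr\Sigma)^2\le\langle\mb I,\mc N^{-1}\mb I\rangle\langle X,\mc NX\rangle\le\tr H\,\tr\Sigma,
\]
which is the upper bound.

Suppose next that the chain is reversible. Take it stationary on $\mathbb R$, and let $\Phi$ be the transition matrix of the noiseless system. Then $\mb z^\top\Sigma\mb z=\int_0^\infty\mathbb E\|\mb y(t)\|^2dt$, where $\mb y(t)=\Phi(0,-t)^\top\mb z$ solves $\dot{\mb y}=-M_{\sigma(-t)}\mb y$. By reversibility, the conditional means $\psi_i(t)=\mathbb E[\mb y(t)\mid\sigma(-t)=i]$ solve $\dot\psi=-\mc N\psi$ with $\psi_i(0)=\mb z$. Jensen's inequality gives
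\[
\mb z^\top\Sigma\mb z\ge\int_0^\infty\langle\psi(t),\psi(t)\rangle\,dt=\tfrac12\langle\psi(0),\mc N^{-1}\psi(0)\rangle=\tfrac12\mb z^\top H\mb z.
\]

For a general chain, let $\Sigma^s$ be the covariance under the reversible generator $\Gamma^s$. It has the same matrix $H$, and its operator is the symmetric part $\mc T^s$ of $\mc T$. With $Y=(\mc T^s)^{-1}\mb I$, the sector estimate of~\ref{ap:sector} gives
\[
\tr\Sigma^s=\langle Y,\mc TX\rangle\le n\langle Y,\mc TY\rangle^{1/2}\langle X,\mc TX\rangle^{1/2}=n(\tr\Sigma^s\,\tr\Sigma)^{1/2}.
\]
Thus $\tr\Sigma\ge\tr\Sigma^s/n^2\ge\tr H/(2n^2)$.
\end{proof}

For the dynamics~\eqref{eq:dyn}, $\Lambda$ is a grounded Laplacian of the following \emph{layered network}, a weighted form of the multiplex networks in~\cite{Go}. Its $i$-th layer is a copy of $G_i$ on the nodes $(v,i)$, with all weights multiplied by $\pi_i$. The nodes $(v,i)$ and $(v,j)$ are joined by conductance $c_{ij}$. Each agent $v$ owns $n$ \emph{ports}. For finite $\kappa$, its $i$-th port is an extra node joined only to $(v,i)$, by conductance $\pi_i\kappa$. For $\kappa=\infty$, it is $(v,i)$ itself.

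Let $P(\mc K)$ be the set of ports owned by $\mc K$. When $P(\mc K)$ is grounded, the Green's function on the ungrounded layer nodes is $\Lambda^{-1}$. Give each node $u$ of layer $i$ the weight $w_u=\pi_i^2$, and give the extra nodes weight zero. For a nonempty set $Y$ of ports, define
\[
f(Y)=\sum_uw_uR(u,Y).
\]

\begin{proposition}\label{prop:cost}
For every nonempty leader set $\mc K$ and every $\kappa\in(0,\infty]$,
\[
\frac{f(P(\mc K))}{2\chi}\le\Err(\mc K)\le\tr H\le n\,f(P(\mc K)).
\]
\end{proposition}

\begin{proof}
Let $G$ be the Green's function. The contribution of agent $v$ to $\tr H$ is $\sum_{i,j}\pi_i\pi_jG((v,i),(v,j))$. Since $G$ has nonnegative entries, this is at least the sum of the terms with $i=j$. Since $G\succeq0$, it is at most $n$ times that sum. Hence $f\le\tr H\le nf$, and Lemma~\ref{lem:cov} applies.
\end{proof}

Thus a leader grounds $n$ nodes of a static network at once. These nodes may be far apart, and this is how set cover enters the problem.

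\section{Leader selection above the threshold}\label{sec:above}

Our algorithm first covers a family of disjoint resistance balls and then adds a few leaders greedily. Write $O=P(\mc K^*)$, so that $|O|=nk$. The algorithm uses a number $\theta$ with
\begin{equation}\label{eq:theta}
f(O)\le\theta|O|\le2f(O).
\end{equation}
The value $f(O)$ lies between $\min_vf(P(\mc V-v))>0$ and $\max_vf(P(\{v\}))$, both of polynomial bit length. We can therefore try polynomially many powers of two for $\theta$, and keep the output with least $f$ among those that respect the stated number of leaders. From now on we assume~\eqref{eq:theta}.

\subsection{Covering the centers}

Following Mettu and Plaxton~\cite{MPl}, define the radius $r_p>0$ of a port $p$ by
\begin{equation}\label{eq:radius}
\sum_uw_u\big(r_p-R(u,p)\big)_+=\theta.
\end{equation}
In particular, $B(p,r_p)$ has weight at least $\theta/r_p$.

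Fix $J\ge1$. As in the filtering method of~\cite{Pl}, scan the ports in order of nondecreasing radius, and call $p$ a \emph{center} if $R(p,x)>2Jr_p$ for every earlier center $x$. Distinct centers satisfy
\begin{equation}\label{eq:sep}
R(x,x')>2J\max\{r_x,r_{x'}\}.
\end{equation}
An agent \emph{covers} the center $x$ if it owns a port in $B(x,Jr_x)$. These balls are disjoint, so an agent covers at most $n$ centers. Every center is covered by its owner.

The optimal leaders may serve a center through many distant ports in parallel, without covering it. The next two lemmas show that this happens rarely.

\begin{lemma}\label{lem:foster}
For every set $Z$ of at least two nodes,
\[
\sum_{x\in Z}\frac{d(x,Z-x)}{R(x,Z-x)}\le2|Z|.
\]
\end{lemma}

\begin{proof}
By (R2), $1/R(x,Z-x)=\sum_zc^Z_{xz}$. The term of $x$ is thus at most $\sum_zc^Z_{xz}R(x,z)$. Sum over $x$ and use (R3).
\end{proof}

\begin{lemma}\label{lem:outliers}
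Let $0<\delta\le1$ and $J\ge J_0:=32n^2/\delta^2$. At most $\delta k/2$ centers $x$ satisfy $d(x,O)>J_0r_x$.
\end{lemma}

\begin{proof}
Let $X$ be the set of these centers, let $\xi=|X|$, and put $z_x=R(x,O)/r_x$. Take $Z=X\cup O$. For $x\in X$ we have $d(x,Z-x)\ge J_0r_x$ by~\eqref{eq:sep}, and $R(x,Z-x)\le R(x,O)$. Lemma~\ref{lem:foster} gives
\[
\sum_{x\in X}\frac1{z_x}\le\frac2{J_0}(\xi+|O|).
\]
The balls $B(x,r_x)$ are disjoint, and $R(u,O)\ge(z_x-1)r_x$ on $B(x,r_x)$ by (R1). Hence $\theta\sum_x(z_x-1)\le f(O)\le\theta|O|$, that is, $\sum_xz_x\le\xi+|O|$.

Multiplying the two bounds and using Cauchy--Schwarz, we get $\xi\le\epsilon(\xi+|O|)$ with $\epsilon=\sqrt{2/J_0}=\delta/(4n)$. Therefore $\xi\le2\epsilon nk=\delta k/2$.
\end{proof}

\subsection{Greedy completion}

A \emph{greedy step} adds the agent that reduces $f$ the most, and does nothing if all agents are leaders. Covering the centers bounds the resistance from each port to the leaders. This makes the excess cost decay like $1/t$ from a controlled starting value. The form of the argument is familiar from greedy sparse approximation~\cite{Na}.

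\begin{lemma}\label{lem:greedy}
Let $\mc K_0$ cover all centers, and let $\mc K_t$ be the result of $t\ge0$ greedy steps. Then
\[
\Err(\mc K_t)\le2\chi n\Big(1+\frac{96Jnk}{t+1}\Big)\Err(\mc K^*).
\]
\end{lemma}

\begin{proof}
Let $Y=P(\mc K_t)$, and let $G$ be the Green's function with $Y$ grounded, extended by zero on $Y$. Every port $p$ is within $2Jr_p$ of a center $x$ with $r_x\le r_p$, and $x$ is covered. Hence $G(p,p)=R(p,Y)\le3Jr_p$.

Write $\Delta_o=f(Y)-f(Y\cup\{o\})$. Grounding a port $o\notin Y$ lowers $G(u,u)$ by $G(u,o)^2/G(o,o)$. Thus, for every $o\in O$,
\begin{equation}\label{eq:gain}
\sum_uw_uG(u,o)^2=G(o,o)\Delta_o\le3Jr_o\Delta_o.
\end{equation}

Now ground $O$ instead, and inject a unit current at $u$. Let $h_u(o)$ be the current leaving at $o$, so that $h_u$ is a probability vector. For $u\notin O$, apply (R2) to $Z=O\cup\{u\}$. The reduced network has an edge of conductance $h_u(o)/R(u,O)$ between $u$ and $o$, so
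\[
h_u(o)R(u,o)\le R(u,O).
\]
This also holds for $u\in O$, where $h_u$ is the point mass at $u$. It follows that
\[
r_oh_u(o)^2\le\big(r_o-R(u,o)\big)_++h_u(o)R(u,O).
\]
Multiply by $w_u$, sum over $u$ and $o$, and use~\eqref{eq:radius} and~\eqref{eq:theta}:
\begin{equation}\label{eq:harmonic}
\sum_{o\in O}r_o\sum_uw_uh_u(o)^2\le\theta|O|+f(O)\le2\theta|O|.
\end{equation}

The potential of this current has energy $R(u,O)$, and its Dirichlet inner product with any function $\psi$ is $\psi(u)-\sum_oh_u(o)\psi(o)$. Take $\psi=G(u,\cdot)$, whose energy is $G(u,u)$. By Cauchy--Schwarz,
\[
G(u,u)-\sum_oh_u(o)G(u,o)\le\sqrt{R(u,O)G(u,u)}\le\tfrac12\big(R(u,O)+G(u,u)\big).
\]
Summing with the weights $w_u$, we obtain
\[
e_t:=f(Y)-f(O)\le2\sum_{o\in O}\sum_uw_uh_u(o)G(u,o).
\]
If $e_t>0$, then Cauchy--Schwarz with~\eqref{eq:gain} and~\eqref{eq:harmonic} yields
\[
e_t^2\le24J\theta|O|\sum_{o\in O}\Delta_o\le C_0\max_{o\in O}\Delta_o,\qquad C_0=24J\theta|O|^2.
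\]

Since $\Delta_o\le f(Y)=e_t+f(O)\le e_t+C_0$, this implies $e_0\le2C_0$. A greedy step gains at least $\max_o\Delta_o$, so $e_t-e_{t+1}\ge e_t^2/C_0$. Hence $1/e_{t+1}\ge1/e_t+1/C_0$ as long as $e_{t+1}>0$. Consequently
\[
e_t\le\frac{2C_0}{t+1}\le\frac{96Jnk}{t+1}f(O),
\]
and Proposition~\ref{prop:cost} completes the proof.
\end{proof}

\begin{theorem}\label{thm:above}
Suppose that $n$-set cover has a polynomial-time $\alpha$-approximation. Then, for every $0<\delta\le1$, leader selection with $n$ topologies under Assumption~\ref{as:basic} has an $(\alpha(1+\delta),\rho)$-algorithm with
\[
\rho\le C\chi n^4\delta^{-3},
\]
where $C$ is an absolute constant. The gain $\kappa\in(0,\infty]$, the weights and the switching rates are arbitrary.
\end{theorem}

\begin{proof}
Take $J=J_0$. Covering the centers by agents is an instance of $n$-set cover. By Lemma~\ref{lem:outliers}, $\mc K^*$ together with the owners of at most $\delta k/2$ centers is a cover. We can therefore find a cover $\mc K_0$ of size at most $\alpha(1+\delta/2)k$.

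Perform $t=\lfloor\delta k/2\rfloor$ greedy steps. The resulting set has at most $\alpha(1+\delta)k$ leaders. Since $t+1>\delta k/2$, Lemma~\ref{lem:greedy} gives the ratio $2\chi n(1+192J_0n/\delta)$. All resistances, radii and values of $f$ are computed by rational linear algebra and sorting.
\end{proof}

\section{Leader selection below the threshold}\label{sec:below}

We give three algorithms that do not need a set cover routine, one for each term of~\eqref{eq:beta}. We then show that none of them can be improved by a power of $m$. The number $n$ is fixed in this section.

\subsection{Fast switching}

\begin{proposition}\label{prop:fast}
For finite $\kappa$ and $0<\delta\le1$, there is a $\big(1+\delta,\,O_{n,\delta}(1+\kappa\tau)\big)$-algorithm.
\end{proposition}

\begin{proof}
Take $J=J_0+\kappa\tau$. We claim that no agent $v$ has ports in both $B(x,J_0r_x)$ and $B(x',J_0r_{x'})$ for distinct centers $x,x'$.

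Suppose that it does. Each port is attached to its layer by a single edge, of resistance at least $1/\kappa$. By~\eqref{eq:radius}, $r_x$ exceeds the resistance of the edge at $x$, so $r_x>1/\kappa$. It also follows that each of the two balls contains a layer node of $v$. Any two layer nodes of $v$ are within resistance $\tau$. Hence $R(x,x')\le(2J_0+\kappa\tau)\max\{r_x,r_{x'}\}$, contradicting~\eqref{eq:sep}.

By the claim and Lemma~\ref{lem:outliers}, there are at most $k+\delta k/2$ centers. Select their owners, perform $\lfloor\delta k/2\rfloor$ greedy steps, and apply Lemma~\ref{lem:greedy}.
\end{proof}

\subsection{Connected topologies}

When each topology is connected and unweighted, a small optimal error forces every layer to have a short tour. Put
\[
D_i=\frac1{\pi_i}+\sqrt{\frac{\theta}{\pi_i^3}}.
\]

\begin{lemma}\label{lem:tour}
Under Assumption~\ref{as:connected}, every set $A$ of at least two nodes of layer $i$ satisfies
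\[
\sum_{u\in A}d(u,A-u)\le200\,(nk+|A|)\,D_i.
\]
\end{lemma}

\begin{proof}
Write $D=D_i$. Let $X$ be a maximal subset of layer $i$ with pairwise resistances greater than $16D$. We first show that $|X|\le3|O|$. We may assume $|X|\ge2$, and we divide $X$ into three classes.

\emph{Points with $R(x,O)>2D$.} Each edge of the layer has resistance $1/\pi_i$. Following a path from $x$ toward another point of $X$, we find at least $\pi_iD$ nodes of the layer in $B(x,D)$. This ball contributes at least $\pi_i^3D^2\ge\theta$ to $f(O)$. The balls are disjoint, so there are at most $|O|$ such points.

\emph{Points with $d(x,O)\le8D$.} Each port is within $8D$ of at most one point of $X$, so there are at most $|O|$ of these.

\emph{The remaining $\xi$ points.} Apply Lemma~\ref{lem:foster} to the union of these points and $O$. Each of the points contributes at least $4$, so $4\xi\le2(\xi+|O|)$ and $\xi\le|O|$.

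Every node of the layer is within $16D$ of $X$, and adjacent nodes are within $D$ of each other. Since $G_i$ is connected, $X$ has a spanning tree, in the metric $R$, with edges of length at most $33D$. Attaching the points of $A$ gives a tree of length at most $(99|O|+16|A|)D$. Walking around this tree and taking shortcuts gives a tour of $A$ of at most twice that length. The length of the tour bounds the sum in question.
\end{proof}

\begin{proposition}\label{prop:connected}
Under Assumption~\ref{as:connected}, the following statements hold:
\begin{enumerate}
\item[(i)] for every $\kappa\in(0,\infty]$, a uniformly random set of $k$ leaders has expected error $O_n(m)\,\Err(\mc K^*)$, and there is a deterministic $(1,O_n(m))$-algorithm;
\item[(ii)] if $k=1$, every choice of leader has error $O_n(m)\,\Err(\mc K^*)$;
\item[(iii)] for finite $\kappa$, there is a $\big(1,O_n(1+\kappa+\sqrt{\kappa m})\big)$-algorithm.
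\end{enumerate}
\end{proposition}

\begin{proof}
For (i), take $\theta=f(O)/(nk)$, and define
\[
g(\mc K)=\sum_{v,i}\pi_i^2\,d\big((v,i),\mc K\times\{i\}\big).
\]
Then $f(P(\mc K))\le g(\mc K)+m/\kappa$. Choosing a uniform $\mc K$ and a uniform follower $v$ is the same as choosing a uniform set of $k+1$ agents and a uniform member $v$ of it. Lemma~\ref{lem:tour} therefore gives
\begin{equation}\label{eq:random}
\mathbb E\,g(\mc K)\le400n(m-k)\sum_i\pi_i^2D_i\le400n(m-k)\big(2+f(O)\big).
\end{equation}
Here we used $\sum_i\pi_i^2D_i\le1+\sqrt{n\theta}\le2+f(O)$.

Let $\bar M=\sum_i\pi_iM_i$, formed with the leaders $\mc K^*$. Taking all $\psi_i$ equal in~\eqref{eq:var} shows that $H\succeq\bar M^{-1}$, and hence $nf(O)\ge\tr\bar M^{-1}$. Each follower has a diagonal entry at most $m$ in $\bar M$, so $\tr\bar M^{-1}\ge(m-k)/m$. For finite $\kappa$ we also have $\mb 1^\top\bar M\mb 1=k\kappa$, so $\tr\bar M^{-1}\ge1/\kappa$. These two bounds give $\mathbb E\,g(\mc K)+m/\kappa=O_n(m)f(O)$, and Proposition~\ref{prop:cost} proves the first claim.

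Conditional expectations of $g$ can be computed in polynomial time, by sorting the distances from each node and using hypergeometric probabilities. Fixing the leaders one at a time thus finds a set with $g(\mc K)\le\mathbb E\,g$. This proves (i).

For (ii), apply Lemma~\ref{lem:tour} to sets of size two. It shows that the bound~\eqref{eq:random} holds for every single leader.

For (iii), use exhaustive search if $k<4n$. Otherwise put $\lambda=\kappa+\sqrt{\kappa nm}$ and $J=\lceil1+300n^2\lambda\rceil$. We show that there are at most $k/2$ centers.

Assign each center $x$ to a layer $i$ with the largest $\pi_i$ among the layers that meet $B(x,r_x)$. This ball contains the node to which $x$ is attached. Hence every layer node in the ball has weight at most $\pi_i^2$ and distance at least $1/(\pi_i\kappa)$ from $x$. By~\eqref{eq:radius},
\[
r_x\ge\frac1{\pi_i\kappa}+\frac\theta{nm\pi_i^2}.
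\]
Thus $1/\pi_i\le\kappa r_x$. The geometric mean of the two terms is at most $r_x$, so $\sqrt{\theta/\pi_i^3}\le\sqrt{\kappa nm}\,r_x$. Together these give $D_i\le\lambda r_x$.

If there were more than $k/2$ centers, some layer $i$ would receive more than $k/(2n)\ge2$ of them. Choose a node of that layer in each of their balls $B(x,r_x)$. By Lemma~\ref{lem:tour}, two of these nodes are within $600n^2D_i$. Their centers satisfy $R(x,x')\le(2+600n^2\lambda)\max\{r_x,r_{x'}\}$, contradicting~\eqref{eq:sep}.

Now select the owners of the centers and perform $\lfloor k/2\rfloor$ greedy steps. Lemma~\ref{lem:greedy} gives the ratio $O_n(J)$.
\end{proof}

\subsection{The matching lower bound}

Let $n\ge2$, and take an instance of $n$-set cover in which the numbers of elements and sets add up to $N$. List the elements of each set $j$ as $e(j,1),\dots,e(j,n)$, with repetitions if needed. Given integers $s\ge\ell\ge1$, construct an MSG as follows.

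Every topology contains a hub and, for each element $e$, a clique $Q_e$ of $s$ agents, one of which is joined to the hub by a path with $\ell$ edges. For each set $j$ there is one more agent, the \emph{ferry} $j$. In $G_i$, this ferry is adjacent exactly to the agents of $Q_{e(j,i)}$. All transition rates equal $1/\ell$.

The chain is reversible, Assumption~\ref{as:connected} holds, $\tau=2\ell$, and $s<m\le2Ns$. Say that $\mc K$ \emph{touches} $e$ if it contains an agent of $Q_e$, an interior agent of the path to $Q_e$, or a ferry whose set contains $e$. A leader set that touches every element yields a set cover of size at most $|\mc K|$.

\begin{lemma}\label{lem:gap}
If $\mc K$ consists of the ferries of a set cover, then $\Err(\mc K)\le7nN(\ell^2+s/\kappa)$. If $\mc K$ fails to touch some element, then $\Err(\mc K)\ge s\ell/(2n^2N)$.
\end{lemma}

\begin{proof}
Multiply all conductances by $n$. Edges within layers then have conductance $1$, edges between layers $1/\ell$, and port edges $\kappa$. With $\tilde R$ the resulting resistance, $f(Y)=n^{-1}\sum_{v,i}\tilde R((v,i),Y)$.

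For the first claim, let $v\in Q_e$, and choose a leading ferry $j$ and a layer $i'$ with $e(j,i')=e$. Spread a unit current from $(v,i)$ uniformly over $Q_e$ in layer $i$. Move it to layer $i'$ along the $s$ edges between the layers, collect it at $(j,i')$, and send it to the port. The energy of this flow is at most $\gamma=(\ell+2)/s+1/\kappa$.

There are at most $N\ell$ agents outside the cliques, and in every layer each of them is within $\ell$ edges of a clique. Hence
\[
f(P(\mc K))\le Ns\gamma+N\ell(\ell+\gamma)\le7N(\ell^2+s/\kappa).
\]

For the second claim, let $e$ be untouched. Define $\psi=1$ on all copies of $Q_e$ and on the ferry nodes $(j,i)$ with $e(j,i)=e$. In each layer, let $\psi$ decrease linearly to zero along the path from $Q_e$ to the hub. Put $\psi=0$ on the other layer nodes, and give each port the value of the node to which it is attached. Then $\psi$ vanishes on $P(\mc K)$.

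The paths contribute $n/\ell$ to the energy of $\psi$, and each ferry contributes at most $n^2/(4\ell)$. The total is at most $n^2N/\ell$. By the Dirichlet principle, $\tilde R\ge\ell/(n^2N)$ at the $ns$ nodes of the copies of $Q_e$. Thus $f(P(\mc K))\ge s\ell/(n^2N)$. Both claims now follow from Proposition~\ref{prop:cost}.
\end{proof}

\begin{theorem}\label{thm:below}
Fix $n\ge2$ and $a,b\in[0,\infty]$, each rational or infinite, and define $\beta$ by~\eqref{eq:beta}. Consider the instances with $n$ topologies that satisfy Assumptions~\ref{as:basic} and~\ref{as:connected}, $\kappa\le m^a$ and $\tau\le2m^b$. The following statements hold:
\begin{enumerate}
\item[(i)] for every $0<\delta\le1$ there is a $(1+\delta,O_{n,\delta}(m^\beta))$-algorithm, and if $\beta=\min\{(1+a)/2,1\}$ there is a $(1,O_n(m^\beta))$-algorithm;
\item[(ii)] if there is an $(\alpha,m^{\beta-\eta})$-algorithm for some $0<\eta<\beta$, then $n$-set cover has a polynomial-time $\alpha$-approximation. In particular, no such algorithm exists for $\alpha<\alpha_n$.
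\end{enumerate}
Statement (ii) remains true if the algorithm is only required to handle reversible chains, with $\kappa=1$ when $a=0$ and with $\kappa=\infty$ when $a=\infty$.
\end{theorem}

\begin{proof}
Statement (i) follows from Proposition~\ref{prop:fast} if $\beta=a+b$, from Proposition~\ref{prop:connected}(iii) if $\beta=(1+a)/2$, and from Proposition~\ref{prop:connected}(i) if $\beta=1$.

For (ii), put $a'=\min\{a,1\}$ and $b'=\min\{b,(1-a')/2\}$, so that $\beta=a'+b'$. Use the construction above with $\ell=\lfloor s^{b'}\rfloor$ and $\kappa=\lfloor s^a\rfloor$, or $\kappa=\infty$ if $a=\infty$. The instance belongs to the stated class. Moreover, $\ell^2+s/\kappa\le3s^{1-a'}$ and $s\ell\ge s^{1+b'}/2$. The second bound of Lemma~\ref{lem:gap} divided by the first is therefore at least
\begin{equation}\label{eq:gap}
\frac{s^\beta}{84n^3N^2}.
\end{equation}
Choose $s$, polynomial in $N$, with $s^\eta>168n^3N^3$. Since $m\le2Ns$, the quantity~\eqref{eq:gap} exceeds $m^{\beta-\eta}$.

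Run the algorithm for each $k$ up to the number of sets. When $k$ is the size of a minimum cover, Lemma~\ref{lem:gap} forces the output to touch every element, and we obtain a cover of size at most $\alpha k$. Return the smallest cover found.
\end{proof}

Theorems~\ref{thm:above} and~\ref{thm:below} locate the threshold at $\alpha_n$ for every $n$. Suppose that $n\ge3$ and $\mathrm P\ne\mathrm{NP}$. With exactly $k$ leaders and infinite gain, no polynomial-time algorithm improves on the guarantee for random leaders by a power of $m$. With unit gain and unrestricted switching, the best exponent is $1/2$. Proposition~\ref{prop:fast} identifies the source of the difficulty, which is present only when the leaders react much faster than the network switches, that is, when $\kappa\tau$ is large.

\section{Analysis of the Two-Topology MSG}\label{sec:two}

For $n=2$ the chain is reversible and set cover can be solved exactly.

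\begin{corollary}\label{cor:two}
For two topologies under Assumption~\ref{as:basic}, with any gain and any rates, there is a $(1+\delta,O(\delta^{-3}))$-algorithm for every $0<\delta\le1$. There is also a $(1,O(k^3))$-algorithm.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:above} with $\alpha=1$. For the second claim, take $\delta=1/k$ in its proof. Lemma~\ref{lem:outliers} then leaves no exceptional center, and no greedy step is made.
\end{proof}

With three topologies and exactly $k$ leaders, no ratio polynomial in $k$ is possible unless $\mathrm P=\mathrm{NP}$. Indeed, in~\eqref{eq:gap} we have $k\le N$, while $s$ may be any power of $N$.

Although the two-topology problem is tractable in this sense, node certainty does not solve it. The certainty of an agent is the inverse of the steady-state variance of its deviation from the network average, in the dynamics without leaders~\cite{CSL,PYSL}.

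\begin{proposition}\label{prop:certainty}
Let $\kappa=\infty$ and $k=1$. There are arbitrarily large two-topology MSGs, satisfying Assumption~\ref{as:connected} with $q_{12}=q_{21}=1$, in which every most certain agent has error $\Omega(m)\,\Err(\mc K^*)$ as a leader. Under Assumption~\ref{as:connected}, this order cannot be exceeded.
\end{proposition}

\begin{proof}
Take cliques $Q_1$ and $Q_2$ of sizes $99s$ and $s$, joined by one edge. Add a ferry $v$ that is adjacent in $G_i$ to all of $Q_i$. Then $m=100s+1$, and all conductances in the layered network equal $1/2$. Let $\psi^{(j)}$ be the indicator of the two copies of $Q_j$ together with the node $(v,j)$. Its energy is $\mc D(\psi^{(j)})=3/2$.

If $v$ is the leader, the flow used in Lemma~\ref{lem:gap} bounds the resistance from each copy of an agent of $Q_j$ by $6/|Q_j|$. Hence $f\le6$, and $\Err(\{v\})\le12$. If any other agent is the leader, the function $\psi^{(j)}$ of the clique that does not contain it shows that at least $2s$ nodes have resistance at least $2/3$. Then $f\ge s/3$, and the error is at least $s/6$. It remains to show that $v$ is not a most certain agent.

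Apply Lemma~\ref{lem:cov} to the restrictions of $L_1$ and $L_2$ to $\mb 1^\perp$, so that $\Sigma$ is the disagreement covariance. For $\mb z\perp\mb 1$, the maximum in~\eqref{eq:var} may be taken over all potentials on the layered network, since projecting each $\psi_i$ onto $\mb 1^\perp$ preserves the linear term and does not increase the energy. Put $\mb z_u=\mb e_u-\mb 1/m$. Testing with multiples of $\psi^{(2)}$, we find that the variance of the ferry is at least
\[
\frac12\,\mb z_v^\top H\mb z_v\ge\frac12\cdot\frac23\Big(\frac12-\frac{s+1/2}{m}\Big)^2>0.078.
\]

Let $\boldsymbol\nu$ be the uniform probability vector on $Q_1$. The mean of the vectors $\mb e_u$ minimizes the sum of squared distances to them, so
\[
\tr H=\sum_u\mb z_u^\top H\mb z_u\le\sum_u(\mb e_u-\boldsymbol\nu)^\top H(\mb e_u-\boldsymbol\nu).
\]
Deleting the edges between the layers bounds each term by the average, over $G_1$ and $G_2$, of the least energy of a unit flow from $u$ to $\boldsymbol\nu$. This energy is at most $1/|Q_1|$ for $u\in Q_1$. It is at most $3$ for the other $s+1$ agents, each of which is within two edges of $Q_1$. Thus $\tr\Sigma\le\tr H\le7s$, and the average variance is below $0.07$. Some agent is therefore more certain than $v$.

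The last statement is Proposition~\ref{prop:connected}(ii).
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For undirected graphs and independent noise of equal intensity, we have shown that approximating the optimal tracking error on an MSG with $n$ topologies requires, up to an arbitrarily small fraction, the same overhead in leaders as $n$-set cover requires in sets. Above this threshold, a covering step followed by greedy selection loses only a constant factor. Below it, on unweighted connected graphs, the loss is governed by the exponent~\eqref{eq:beta}.

The behavior exactly at the threshold remains open. In particular, we do not know whether two topologies admit a constant factor with exactly $k$ leaders, or whether the extra $\delta k$ leaders in Proposition~\ref{prop:fast} are needed. We have not optimized the dependence on $n$ and $\delta$. Directed graphs and unequal noise intensities are not covered by Lemma~\ref{lem:cov} and would need a different comparison.

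\setcounter{section}{0}
\renewcommand\thesection{Appendix \Roman{section}}

\section{The sector estimate}\label{ap:sector}

We prove that the operator $\mc T$ of Lemma~\ref{lem:cov} satisfies
\[
|\langle Y,\mc TX\rangle|\le n\,\langle Y,\mc TY\rangle^{1/2}\langle X,\mc TX\rangle^{1/2}.
\]
The argument is the usual cycle decomposition; see~\cite{Ma}. For functions $g,h$ on $S$, let
\[
\mc B(g,h)=\sum_{i\ne j}\pi_i\Gamma^*_{ij}\,g_i(h_i-h_j).
\]
The numbers $\pi_i\Gamma^*_{ij}$, $i\neq j$, form a circulation. They are thus a nonnegative combination of simple directed cycles, each of some length $l\le n$. One such cycle $(i_1,\dots,i_l)$ contributes the form $\sum_tg_{i_t}(h_{i_t}-h_{i_{t+1}})$, whose value at $g=h$ is $\frac12\sum_t(h_{i_t}-h_{i_{t+1}})^2$.

This form is unchanged when the mean over the cycle is subtracted from $g$, and the Laplacian of the cycle has spectral gap at least $16/l^2$. Its absolute value is therefore at most $l/2$ times the geometric mean of its values at $(g,g)$ and $(h,h)$. Summing over the cycles with Cauchy--Schwarz gives
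\[
|\mc B(g,h)|\le n\,\mc B(g,g)^{1/2}\mc B(h,h)^{1/2}.
\]
The bilinear form of $\mc T$ is the sum of $\mc B$ over the matrix entries and a symmetric positive semidefinite form. One more application of Cauchy--Schwarz proves the estimate. \hfill$\square$

\end{document}
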